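# A PRODUCT-RULE PROOF OF THE FORSGREN–GILL THEOREM ON PRIMAL-DUAL DIRECTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Forsgren and Gill proved that the primal-dual equations of nonlinear programming are equivalent to the modified Newton equations for an augmented penalty-barrier function, and that the approximate Hessian in these equations is exact at stationary points. We give a simpler proof under the same assumptions: the problem functions are twice continuously differentiable, the two parameters are positive, and the inequality constraints and their multipliers are strictly positive. The proof uses scalar first derivatives, one block multiplication, and the product rule. No second derivative of the penalty-barrier terms is calculated.

Direct proofs are also given of the two accompanying theorems on descent directions and directions of negative curvature, under their original boundedness and factorization assumptions.

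**Key words.** nonlinear programming, primal-dual methods, interior methods, merit functions, modified Newton methods

**AMS subject classifications.** 49M37, 65K05, 90C30

## 1. Introduction.

The setting of this paper is the problem

$$
\text{NP}\qquad \underset{x\in\mathbb R^n}{\text{minimize}}\ f(x)\quad\text{subject to}\quad c_i(x)=0,\ i\in\mathcal E,\qquad c_i(x)\ge0,\ i\in\mathcal I,
$$

in which $\mathcal E$ and $\mathcal I$ partition $\{1,\dots,m\}$, and $f$ and $c$ are twice continuously differentiable. For fixed $\mu>0$ and $\nu>0$, Forsgren and Gill [4] extend the penalty-barrier function of Fiacco and McCormick [3] to the primal-dual function

$$
\begin{aligned}
M(x,\lambda)=f(x)&+\frac1{2\mu}\sum_{i\in\mathcal E}\Big(c_i(x)^2+\nu\big(c_i(x)+\mu\lambda_i\big)^2\Big)\\
&-\mu\sum_{i\in\mathcal I}\Big(\ln c_i(x)+\nu\Big(\ln\frac{c_i(x)\lambda_i}{\mu}+1-\frac{c_i(x)\lambda_i}{\mu}\Big)\Big).
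\end{aligned}\tag{1.1}
$$

Its domain is the open set $\mathcal U=\{(x,\lambda)\mid c_i(x)>0,\ \lambda_i>0,\ i\in\mathcal I\}$. The theorem on which their method rests [4, Theorem 3.2] makes two assertions about an explicit symmetric matrix $S$, defined in section 2.3.

- At each point of $\mathcal U$, the system $S\Delta v=-\nabla M$ has the same solutions as the primal-dual equations.
- At each stationary point of $M$ in $\mathcal U$, the matrix $S$ equals $\nabla^2M$.

The proof in [4] treats these assertions separately. The first comes from the gradient of $M$ and two block multiplications. For the second, every block of $\nabla^2M$ is calculated. This brings in two more diagonal matrices and the Lagrangian Hessian at a second multiplier estimate, each of which is then matched with its counterpart in $S$.

The function $M$ is discussed further by Forsgren, Gill, and Wright [6] and Gertz and Gill [7], and the associated linear systems by Forsgren, Gill, and Griffin [5]. Shifted versions are due to Gill, Kungurtsev, and Robinson [8] and Gill and Zhang [9]. In the later treatments known to us, the approximation is again justified by forming the exact Hessian and substituting into it.

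Here the Hessian calculation is removed. If $F$ is the residual of the perturbed optimality conditions, then the gradient of $M$ has the form $AF$ with $A$ nonsingular, and $S=AF'$. The first assertion follows by canceling $A$, and the second by differentiating $AF$ at a zero of $F$.

The ingredients have precedents. Up to a diagonal scaling, $A$ is the block-triangular multiplier of [4], so the argument for the first assertion is essentially the original one. Gill and Zhang [9] express the residual of their shifted method as a nonsingular matrix times the merit gradient, and Madabhushi, Liu, and Zhang [10] use this relation to compare stationary points. Discarding a derivative term that is multiplied by a residual is the familiar Gauss–Newton device, and Coleman and Li [1] apply the product rule to a scaled optimality condition in bound-constrained minimization. Our contribution is to obtain the second assertion from the factorization that already gives the first. We are not aware of an earlier proof of the theorem along these lines.

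Section 2 contains the definitions, and section 3 contains the complete proof. Section 4, which is not needed for that proof, treats the remaining two theorems of [4]. No result of [4] is assumed.

## 2. Background.

### 2.1. Notation.

We write $v=(x,\lambda)$ and omit arguments where possible. The gradient of $f$ is $g$, the Jacobian of $c$ is $J$, and the Hessian of $f-\lambda^Tc$ with respect to $x$ is $H$. A prime indicates differentiation with respect to $v$. Norms are Euclidean or spectral. For symmetric $X$, the extreme eigenvalues are $\eta_{\min}(X)$ and $\eta_{\max}(X)$, and $X\succ0$ denotes positive definiteness.

### 2.2. The primal-dual equations.

Each constraint has a residual $r_i$, whose partial derivatives with respect to $c_i$ and $\lambda_i$ are denoted by $z_i$ and $w_i$:

$$
(r_i,\ z_i,\ w_i)=
\begin{cases}
(c_i+\mu\lambda_i,\ 1,\ \mu)&\text{if }i\in\mathcal E,\\
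(c_i\lambda_i-\mu,\ \lambda_i,\ c_i)&\text{if }i\in\mathcal I.
\end{cases}\tag{2.1}
$$

The matrices $Z=\operatorname{diag}(z)$, $W=\operatorname{diag}(w)$, and $D=Z^{-1}W$ are positive definite on $\mathcal U$. The perturbed optimality conditions are $F=0$, where

$$
F=\begin{pmatrix}g-J^T\lambda\\ r\end{pmatrix},\qquad
F'=\begin{pmatrix}H&-J^T\\ ZJ&W\end{pmatrix}.
$$

The *primal-dual equations* for $\Delta v=(\Delta x,\Delta\lambda)$ are the Newton equations

$$
F'\Delta v=-F.\tag{2.2}
$$

Their *symmetric* form is

$$
K\begin{pmatrix}\Delta x\\-\Delta\lambda\end{pmatrix}=-\begin{pmatrix}g-J^T\lambda\\ Z^{-1}r\end{pmatrix},
\qquad K=\begin{pmatrix}H&J^T\\ J&-D\end{pmatrix}.\tag{2.3}
$$

These are equations (2.8) and (2.10) of [4], where $r$ is written as $W(\lambda-\pi)$, with $\pi_i=-c_i/\mu$ for $i\in\mathcal E$ and $\pi_i=\mu/c_i$ for $i\in\mathcal I$.

### 2.3. The modified Newton equations.

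The approximate Hessian of [4] and its *modified Newton equations* are

$$
S=\begin{pmatrix}H+(1+\nu)J^TD^{-1}J&\nu J^T\\ \nu J&\nu D\end{pmatrix},\qquad S\Delta v=-\nabla M.\tag{2.4}
$$

## 3. The main theorem.

### 3.1. Equivalence and exactness.

The following statement is Theorem 3.2 of [4].

**THEOREM 3.1.** *Let $f$ and $c$ be twice continuously differentiable, let $\mu$ and $\nu$ be positive, and let $v\in\mathcal U$. Then the systems (2.2), (2.3), and (2.4) have the same solutions $\Delta v$. If $\nabla M(v)=0$, then $S(v)=\nabla^2M(v)$.*

*Proof.* Let $\phi_i(c_i,\lambda_i)$ be the contribution of constraint $i$ to (1.1), so that $M=f+\sum_i\phi_i$. The partial derivatives of $\phi_i$ with respect to $c_i$ and $\lambda_i$ are

$$
\frac{c_i+\nu r_i}{\mu},\ \ \nu r_i\quad(i\in\mathcal E);\qquad\qquad
\nu\lambda_i-(1+\nu)\frac{\mu}{c_i},\ \ \nu\Big(c_i-\frac{\mu}{\lambda_i}\Big)\quad(i\in\mathcal I).
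$$

By (2.1), in both cases they equal $-\lambda_i+(1+\nu)r_i/w_i$ and $\nu r_i/z_i$. Thus, throughout $\mathcal U$,

$$
\nabla M=AF,\qquad\text{where}\quad A=\begin{pmatrix}I&(1+\nu)J^TW^{-1}\\0&\nu Z^{-1}\end{pmatrix}.\tag{3.1}
$$

The matrix $A$ is nonsingular and continuously differentiable, and

$$
AF'=\begin{pmatrix}I&(1+\nu)J^TW^{-1}\\0&\nu Z^{-1}\end{pmatrix}
\begin{pmatrix}H&-J^T\\ ZJ&W\end{pmatrix}=S.\tag{3.2}
$$

Hence (2.4) is (2.2) multiplied by $A$, while (2.3) is (2.2) with its second block row multiplied by $Z^{-1}$. The three systems are therefore equivalent.

If $\nabla M(v)=0$, then $F(v)=0$ by (3.1). The product rule applied to (3.1) now gives $\nabla^2M(v)=A(v)F'(v)=S(v)$, because the term containing the derivative of $A$ is multiplied by $F(v)$. □

The choice of the unsymmetric system matters. Its matrix is the Jacobian of its residual, so (3.2) is one of the two terms in the derivative of (3.1). The symmetric system, on which the proof in [4] operates, lacks this property in general.

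### 3.2. The error in the approximation.

The method of [4, section 3.2] also calls for an estimate of $\nabla^2M-S$ near a stationary point. This is supplied by the other term of the product rule.

**COROLLARY 3.2.** *Under the assumptions of Theorem 3.1, each compact set $\mathcal C\subset\mathcal U$ has a constant $\kappa$ such that $\|\nabla^2M-S\|\le\kappa\|\nabla M\|$ on $\mathcal C$. In particular, $\|\nabla^2M(v)-S(v)\|=O(\|v-v^*\|)$ as $v$ tends to a stationary point $v^*\in\mathcal U$.*

*Proof.* By (3.1) and (3.2), column $j$ of $\nabla^2M-S$ is $(\partial A/\partial v_j)A^{-1}\nabla M$. The coefficient of $\nabla M$ is continuous, and so is bounded on $\mathcal C$. The last claim follows because $\nabla M$ is continuously differentiable and vanishes at $v^*$. □

## 4. Properties of the search directions.

Set $G=H+J^TD^{-1}J$. For $p\in\mathbb R^n$ and $q\in\mathbb R^m$, let $t=Jp+Dq$. Expanding $t^TD^{-1}t$ shows that

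$$
\begin{pmatrix}p\\q\end{pmatrix}^{T}S\begin{pmatrix}p\\q\end{pmatrix}=p^TGp+\nu\,t^TD^{-1}t,\tag{4.1a}
$$

$$
\begin{pmatrix}p\\-q\end{pmatrix}^{T}K\begin{pmatrix}p\\-q\end{pmatrix}=p^TGp-t^TD^{-1}t.\tag{4.1b}
$$

These are the usual Schur complement identities (see Cottle [2] and [4, equation (4.8)]), written as quadratic forms. Like (3.2), they remain true when $H$ is replaced throughout by any symmetric matrix. A subscript $k$ below refers to a point $v_k\in\mathcal U$, with $\mu$ and $\nu$ fixed.

### 4.1. The descent direction.

The next statement is Theorem 4.3 of [4].

**THEOREM 4.1.** *Let $s_k=(s_{x,k},s_{\lambda,k})$ solve (2.3) at $v_k$, with $H_k$ replaced by a symmetric $\bar H_k$ such that $\bar G_k=\bar H_k+J_k^TD_k^{-1}J_k\succ0$. Then $s_k^T\nabla M(v_k)<0$ whenever $s_k\ne0$.*

*Suppose also that $\|\bar H_k\|$, $\|J_k\|$, and $\eta_{\max}(D_k)$ are bounded, and that $\eta_{\min}(D_k)$ and $\eta_{\min}(\bar G_k)$ have positive lower limits. If $s_k^T\nabla M(v_k)\to0$, then $s_k\to0$ and $\nabla M(v_k)\to0$.*

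*Proof.* Suppress $k$, and let $\bar S$ be $S$ with $\bar H$ in place of $H$. Equations (3.1) and (3.2) give $\bar Ss=-\nabla M$. By (4.1a),

$$
-s^T\nabla M=s_x^T\bar Gs_x+\nu\,t^TD^{-1}t,\qquad t=Js_x+Ds_\lambda.
$$

The right-hand side is positive unless $s_x=0$ and $t=0$, that is, unless $s=0$. If it tends to zero, the assumed bounds give $s_x\to0$ and $t\to0$. They then give $s_\lambda=D^{-1}(t-Js_x)\to0$ and $\nabla M=-\bar Ss\to0$. □

### 4.2. The direction of negative curvature.

An *inertia-controlling factorization* [4, section 4.1] has the form

$$
P^TKP=LBL^T,\qquad B=\operatorname{diag}(B_{11},B_{22}),
$$

with $P$ a permutation, $L$ unit lower triangular, and $B$ symmetric. Only two of its defining properties are needed.

- The block $B_{11}$ is nonsingular and has exactly $m$ negative eigenvalues.
- The rows and columns of $P^TKP$ in the positions of $B_{22}$ all come from the first $n$ rows and columns of $K$.

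Because $L$ is lower triangular, the second property implies that the columns of $PL$ corresponding to $B_{22}$ have the form $\binom{Y}{0}$, where $Y$ has $n$ rows and $\|Y\|\le\|L\|$. A change in $B_{22}$ therefore changes only the block $H$ of $K$. This fact is used in [4] to construct descent directions, and here it also provides an eigenvalue bound.

If $B$ has more than $m$ negative eigenvalues, then $\eta_{\min}(B_{22})=-\sigma^2$ for some $\sigma>0$. With $u$ a corresponding unit eigenvector, define $d=(d_x,d_\lambda)$ by

$$
L^TP^T\begin{pmatrix}d_x\\-d_\lambda\end{pmatrix}=\pm\sigma\begin{pmatrix}0\\u\end{pmatrix}.\tag{4.2}
$$

The final statement is Theorem 4.5 of [4]. Its proof uses Sylvester's law of inertia: congruent real symmetric matrices have equal numbers of positive, negative, and zero eigenvalues.

**THEOREM 4.2.** *Let each $d_k$ be defined by (4.2) from an inertia-controlling factorization of $K_k$ in which $B_k$ has more than $m$ negative eigenvalues. If $\|L_k\|$ is bounded and $d_k^TS_kd_k\to0$, then $d_k\to0$ and $\eta_{\min}(S_k)\to0$.*

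*Proof.* Suppress $k$. From (4.2),

$$
K\begin{pmatrix}d_x\\-d_\lambda\end{pmatrix}=\mp\sigma^3\begin{pmatrix}Yu\\0\end{pmatrix},
$$

whose second block row is $Jd_x+Dd_\lambda=0$. The forms (4.1a) and (4.1b) therefore agree at $(p,q)=d$, and $d^TSd=\sigma^2u^TB_{22}u=-\sigma^4$. It follows that $\eta_{\min}(S)<0$ and $\sigma\to0$. Since $\det L=1$, the entries of $L^{-1}$ are fixed polynomials in those of $L$, and are bounded. Hence $\|d\|\le\sigma\|L^{-1}\|\to0$.

Now add $2\sigma^2I$ to $B_{22}$. This adds $2\sigma^2YY^T$ to $H$, and leaves $B$ with $n$ positive and $m$ negative eigenvalues. By (4.1b), the altered $K$ is congruent to $\operatorname{diag}(G+2\sigma^2YY^T,\,-D^{-1})$, so Sylvester's law gives $G+2\sigma^2YY^T\succ0$. For the original $S$, the form (4.1a) is then at least $p^TGp\ge-2\sigma^2\|L\|^2\|p\|^2$. Consequently,

$$
-2\sigma^2\|L\|^2\le\eta_{\min}(S)<0,
$$

and $\eta_{\min}(S)\to0$. □

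## 5. Discussion.

The matrix $S$ was introduced in [4] through three substitutions in the exact Hessian. Equations (3.1) and (3.2) describe it in one step: it is the derivative of $\nabla M=AF$ with $A$ held fixed. This explains both why $S$ generates the primal-dual direction and why it is exact at stationary points.

All of the results concern fixed $\mu$ and $\nu$. The constant in Corollary 3.2 is not claimed to be uniform as $\mu\to0$, and the boundedness conditions of section 4 are hypotheses, as they are in [4]. Convergence of a method that reduces $\mu$ is not addressed.
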